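# Sublinear-Round Distributed Algorithms for Directed All Pairs Shortest Paths and Approximate Betweenness Centrality in Unweighted Graphs of Small Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontecorvi and Ramachandran gave $O(n)$-round CONGEST algorithms for all pairs shortest paths (APSP) and betweenness centrality (BC) in unweighted directed graphs. We go below the linear bound when the diameter is $n^{o(1)}$. Consider a strongly connected unweighted digraph of diameter $D$ whose vertices are numbered $1,\dots,n$. We compute exact APSP in $O(n\log(D+1)/\log n)$ rounds, and all BC values within relative error $\varepsilon\le 1/2$ in $O(n\log(\varepsilon^{-1}D\log n)/\log n)$ rounds. Both algorithms are deterministic and extend to weakly connected digraphs.

We also prove matching lower bounds. The APSP bound is optimal for $D\ge6$, even among randomized algorithms. The BC bound is optimal among deterministic algorithms for $D\ge12$ and $\varepsilon\ge1/\mathrm{poly}(n)$, even on undirected graphs. In particular, for constant $D\ge12$ and constant $\varepsilon\le1/2$, the deterministic round complexity of approximating BC is $\Theta(n\log\log n/\log n)$.

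## 1 Introduction

In unweighted undirected networks, APSP can be solved in $O(n/\log n+D)$ CONGEST rounds [12], which matches the $\Omega(n/\log n)$ lower bound of [8]. For directed networks the best bound we know of is $O(n)$, due to Lenzen and Peleg [13] and refined by Pontecorvi and Ramachandran [16]. Betweenness centrality has a similar gap, already in undirected graphs: the known algorithms take $O(n)$ rounds [11, 16], and the known lower bound is $\Omega(n/\log n+D)$ [11].

We close the gap for directed APSP, and we close the gap for deterministic approximation of BC. The ranges of diameter and accuracy covered are given in Section 2. In both cases the answer depends on the diameter. On networks of polylogarithmic diameter, and with inverse polylogarithmic error for BC, our algorithms improve the round and message bounds of [16] by a factor of $\Omega(\log n/\log\log n)$.

**Betweenness Centrality.** Write $\sigma_{st}$ for the number of shortest paths from $s$ to $t$, and $\sigma_{st}(v)$ for the number of those that contain $v$. Then
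$$BC(v)=\sum_{s\ne v,\ t\neq v}\frac{\sigma_{st}(v)}{\sigma_{st}},$$
where the sum is over ordered pairs with $t$ reachable from $s$. In the *$\varepsilon$-BC problem*, every vertex $v$ must output a number between $(1-\varepsilon)BC(v)$ and $(1+\varepsilon)BC(v)$. With $O(\log n)$-bit messages, the algorithms of [11, 16] are also approximate, with $\varepsilon=1/\mathrm{poly}(n)$.

### 1.1 CONGEST Model

Let $G=(V,E)$ be an unweighted digraph with $n\ge4$ vertices and $m$ edges. An undirected graph is treated as a symmetric digraph. Communication takes place in synchronous rounds over the underlying undirected graph $U_G$, which we assume is connected. In one round, each link carries $O(\log n)$ bits in each direction. Local computation is free. In the *broadcast* version of the model, a vertex sends the same message on all of its links.

As in [16], the identifiers are $1,\dots,n$. A vertex initially knows its identifier and its incident edges with their directions. A randomized algorithm must make all outputs correct simultaneously with probability at least $2/3$.

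We write $\delta(s,v)$ for the distance from $s$ to $v$, $\Delta$ for the largest finite distance, and $D_u$ for the diameter of $U_G$. If $G$ is strongly connected, its diameter is $D=\Delta\ge D_u$. For $v$ reachable from $s$, the set of *predecessors* is
$$P_s(v)=\{u:(u,v)\in E,\ \delta(s,u)+1=\delta(s,v)\}.$$
In APSP, each vertex $v$ must learn $\delta(s,v)$ for every $s$. Logarithms are base 2.

## 2 Our Results

**Theorem 1.** *Let $G$ be a weakly connected unweighted digraph with vertices numbered $1,\dots,n$. There are deterministic broadcast CONGEST algorithms, needing no prior knowledge of $n$, $\Delta$ or $D_u$, with the following bounds.*

**(I)** *Exact APSP and all sets $P_s(v)$ are computed in*
$$O\!\left(\frac{n\log(\Delta+1)}{\log n}+D_u\right)\text{ rounds.}$$

**(II)** *For any $0<\varepsilon\le1/2$, the $\varepsilon$-BC problem is solved in*
$$O\!\left(\frac{n\log(\varepsilon^{-1}\Delta\log n)}{\log n}+D_u\right)\text{ rounds.}$$

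**(III)** *If $G$ is strongly connected, and in particular if it is undirected, both bounds hold with $\Delta=D$ and without the term $D_u$.*

*In each case the number of messages is $O(m)$ times the number of rounds.*

**Theorem 2.** *Fix a constant $c>0$ and let $n$ be large. The following bounds hold for unweighted graphs in the CONGEST model, even if all vertices know $n$ and the stated bound on the diameter.*

**(I)** *Let $6\le D\le n$. Randomized APSP on strongly connected digraphs of diameter at most $D$ needs $\Omega(n\log D/\log n)$ rounds. This holds even if $D_u\le2$ and the algorithm may permute the identifiers and index its output by the new ones.*

**(II)** *Let $12\le D\le n$ and $n^{-c}\le\varepsilon\le1/2$. Deterministic $\varepsilon$-BC on undirected graphs of diameter at most $D$ needs $\Omega(n\log(\varepsilon^{-1}D\log n)/\log n)$ rounds.*

**(III)** *Let $n^{-c}\le\varepsilon\le1/\log^3n$. Randomized $\varepsilon$-BC on strongly connected digraphs of diameter at most $9$ needs $\Omega(n\log(1/\varepsilon)/\log n)$ rounds.*

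| Problem | Previous upper bound | Previous lower bound | This paper |
|---|---|---|---|
| Directed APSP | $\min\{2n,\,n+O(D)\}$ [16] | $\Omega(n/\log n)$ [8] | $\Theta\!\left(\frac{n\log D}{\log n}\right)$, deterministic or randomized |
| $\varepsilon$-BC, directed or undirected | $\min\{4n,\,2n+O(D)\}$ [16] | $\Omega(n/\log n+D)$ [11] | $\Theta\!\left(\frac{n\log(\varepsilon^{-1}D\log n)}{\log n}\right)$, deterministic |

*Table 1. Rounds on strongly connected unweighted graphs of diameter at most $D$, for $12\le D\le n$ and $1/\mathrm{poly}(n)\le\varepsilon\le1/2$.*

Our bounds are $o(n)$ when $D=n^{o(1)}$ and, for BC, $\varepsilon=n^{-o(1)}$. In the rest of the range of Table 1 they are $O(n)$, as in [16]. There we do not improve the constants of [16], and Theorem 2 shows that no deterministic algorithm is asymptotically faster.

**Undirected versus Directed Graphs.** For undirected APSP we do not improve on [12]. Theorem 2(I) shows that the bound of [12] cannot be extended to digraphs. For deterministic $\varepsilon$-BC, the directed and undirected complexities agree throughout the range of Table 1.

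### 2.1 New Techniques

- **A pipeline of blocks.** To send $k$ distance updates in one message, we cannot afford to spell out $k$ identifiers. We sort updates by distance plus an offset determined by the source, and we advance the sorted list $k$ positions at a time. The sources that share a message then lie among $(\Delta+1)k$ consecutive identifiers. Each update costs $O(\log(\Delta+1))$ bits, and this holds in every message, not just on average.

- **Hardness from the magnitude of path counts.** Even at constant diameter, a path count can take $\Theta(\log n)$ different orders of magnitude. We build undirected graphs in which approximating BC forces a deterministic algorithm to compare many such magnitudes across a small cut. This one construction gives the $\log D$, $\log\log n$ and $\log(1/\varepsilon)$ terms together.

### 2.2 Related Work

Linear-round algorithms for undirected APSP appear in [10, 15]. Lenzen and Peleg [13] introduced pipelining by sorted lists of distances. Pontecorvi and Ramachandran [16] gave each list entry a prescribed sending round, and computed BC by replaying these rounds in reverse; see also [9]. We build on both of their ideas. Staggered starting times are used in [10] and in the dag algorithm of [16]. Hua et al. [12] multiplex several searches in one message for undirected graphs. Rounding path counts to fit the bandwidth is due to Hua et al. [11].

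For weighted graphs, see the randomized $\tilde O(n)$-round APSP algorithm of [3]. The BC algorithm of [6] uses a number of phases proportional to the diameter, with $\Theta(n)$ words per link in each phase. Dufoulon et al. [7] solve APSP with $\tilde O(n^2)$ messages in $\tilde O(n^2)$ rounds. We make no claim of message optimality.

Our lower bounds use the usual two-party simulation across a cut, as in [8], and the bit gadget of Abboud, Censor-Hillel and Khoury [1]. Theorem 2(I) adapts the bottleneck argument for weighted APSP in [14, 5]. Fooling sets built from codes (as in [2]) and the character-sum bound for inner products are standard tools, and we prove the forms we need.

**Organization of the Paper.** Section 3 recalls Brandes' recurrences. Section 4 proves Theorem 1, and Section 5 proves Theorem 2.

## 3 Brandes' Recurrences

For $v$ reachable from $s$, define
$$\delta_{s\bullet}(v)=\sum_{t\ne v}\frac{\sigma_{st}(v)}{\sigma_{st}},\qquad \varphi_{sv}=\frac{1+\delta_{s\bullet}(v)}{\sigma_{sv}}.$$
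Brandes [4] proved that $\delta_{s\bullet}(v)=\sigma_{sv}\sum_{w:\,v\in P_s(w)}\varphi_{sw}$. With $\sigma_{ss}=1$, we therefore have
$$\sigma_{sv}=\sum_{u\in P_s(v)}\sigma_{su}\quad(v\neq s),\qquad \varphi_{sv}=\frac1{\sigma_{sv}}+\sum_{w:\,v\in P_s(w)}\varphi_{sw},\tag{1}$$
$$BC(v)=\sum_{s\ne v}\sigma_{sv}\sum_{w:\,v\in P_s(w)}\varphi_{sw}.\tag{2}$$
We will also use the bounds $1\le\sigma_{sv}\le n^\Delta$ and $n^{-\Delta}\le\varphi_{sv}\le n$.

## 4 APSP and BC in Unweighted Directed Graphs

### 4.1 The Earlier Pipeline

In [16], vertex $v$ keeps its pairs (distance, source) in sorted order. It sends the pair with distance $d$ and position $\ell$ in round $d+\ell$. Replacing $\ell$ by $\lceil \ell/k\rceil$ would shorten this schedule. However, a message could then contain $k$ arbitrary sources, which take $\Theta(k\log n)$ bits for the small values of $k$ relevant here. We avoid this by changing the order of the list.

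### 4.2 APSP and Predecessors

For now, suppose all vertices know $n$, a block size $k\geq1$, and an integer $1\le H\le n$ that serves as a guess for $\Delta$. The *offset* of source $s$ is $o(s)=\lceil s/k\rceil$. Vertex $v$ keeps an estimate $d_{sv}$ for every source $s$, and we call $o(s)+d_{sv}$ the *key* of $s$ at $v$.

> **Algorithm 1: Block-Pipeline$(k,H)$, at vertex $v$**
>
> Set $d_{vv}\leftarrow0$, and $d_{sv}\leftarrow\infty$ for $s\ne v$. In each round $r=1,\dots,R$, where $R=2\lceil n/k\rceil+H+1$:
>
> 1. Let $L_v$ be the lexicographically sorted list of the pairs $(o(s)+d_{sv},\,s)$ with $d_{sv}<\infty$. Let $\ell_v(s)\geq 1$ be the position of $s$ in $L_v$.
> 2. Let $M=\{s:\ o(s)+d_{sv}+\lceil\ell_v(s)/k\rceil=r\}$.
> 3. If some $s\in M$ has $d_{sv}>H$, record an *alarm* and send nothing. Otherwise, if $M\neq\emptyset$, broadcast $\{(s,d_{sv}):s\in M\}$.
> 4. For each pair $(s,d)$ received from an incoming neighbor, set $d_{sv}\leftarrow\min\{d_{sv},d+1\}$.

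**Lemma 1.** *Every message of Algorithm 1 concerns at most $k$ sources and can be encoded in $O(\log n+k\log(H+1))$ bits.*

*Proof.* Both the key and $\lceil\ell_v(s)/k\rceil$ are non-decreasing along $L_v$. Their sum is constant on $M$, so each of them is constant on $M$. Hence $|M|\le k$, and all members of $M$ have the same key $\kappa$.

If $M$ is sent, every $s\in M$ has $\kappa-H\le o(s)\le\kappa$. Given $\kappa$, there are at most $(H+1)k$ such sources. The number of possible sets $M$ is thus at most
$$\sum_{i\le k}\binom{(H+1)k}{i}\le\bigl(e(H+1)\bigr)^k.$$
The message consists of $\kappa\le2n$ and the index of $M$ among these sets. A receiver recovers each distance as $d_{sv}=\kappa-o(s)$. ∎

To analyze the schedule, define the *true key* $\kappa_{sv}=o(s)+\delta(s,v)$. The *true list* of $v$ consists of the pairs $(\kappa_{sv},s)$, for all $s$ that reach $v$, in sorted order. Let $\ell^*_v(s)$ be the position of $s$ in the true list, and put
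$$\tau_{sv}=\kappa_{sv}+\lceil\ell^*_v(s)/k\rceil.$$
Then $\tau_{sv}$ is non-decreasing along the true list, and $2\le\tau_{sv}\le2\lceil n/k\rceil+\delta(s,v)$.

**Lemma 2.** *If $u\in P_s(v)$, then $\tau_{su}<\tau_{sv}$.*

*Proof.* We have $\kappa_{sv}=\kappa_{su}+1$. Let $s'$ be at or before $s$ in the true list of $u$. Then $s'$ reaches $v$ and $\kappa_{s'v}\le\kappa_{s'u}+1$. So $s'$ is also at or before $s$ in the true list of $v$. This gives $\ell^*_v(s)\ge\ell^*_u(s)$, and hence $\tau_{sv}\ge\tau_{su}+1$. ∎

**Lemma 3.** *Suppose no alarm is recorded before round $r$. Then in round $r$ every vertex $v$ has $M=\{s:\tau_{sv}=r\}$, with $d_{sv}=\delta(s,v)$ for all $s\in M$.*

*Proof.* We use induction on $r$. Every finite estimate is the length of a walk, so $d_{sv}\ge\delta(s,v)$ at all times.

Fix $v$. The sources with $\tau_{sv}\le r$ form a prefix of its true list, say of length $p$. Each source $s$ in this prefix has $d_{sv}=\delta(s,v)$ at the start of round $r$. For $s=v$ this holds by initialization. Otherwise, take $u\in P_s(v)$. Lemma 2 gives $\tau_{su}<r$, so by induction $u$ has already sent $(s,\delta(s,u))$.

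No key is smaller than the corresponding true key. Hence these $p$ sources occupy the first $p$ positions of $L_v$, in their true order. For each of them, the expression in Step 2 equals $\tau_{sv}$.

Now suppose $L_v$ has another entry, and let $s'$ be the source in position $p+1$ of the true list. That entry has key at least $\kappa_{s'v}$ and position at least $p+1$. Its expression in Step 2 is therefore at least $\tau_{s'v}>r$, so it is not in $M$. ∎

**Lemma 4.** *If $H<\Delta$, some vertex records an alarm. If $H\ge\Delta$, there is no alarm, and each $v$ sends $(s,\delta(s,v))$ in round $\tau_{sv}$ for every $s$ that reaches it, and sends nothing else. In the latter case $v$ knows $P_s(v)$ at the start of round $\tau_{sv}$.*

*Proof.* If $H<\Delta$, some pair has $\delta(s,v)=H+1$, and then $\tau_{sv}\le R$. Unless there is an earlier alarm, Lemma 3 shows that $v$ records one in round $\tau_{sv}$.

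If $H\ge\Delta$, Lemma 3 shows that there can be no first alarm, so its conclusion holds in every round. All times $\tau_{sv}$ are at most $R$. By Lemma 2, every predecessor of $v$ for $s$ has announced its distance before round $\tau_{sv}$. ∎

#### Removing the Knowledge of $n$ and $\Delta$

Since $x/\log(x+1)$ is increasing for $x>0$, we have
$$H\le\frac{n\log(H+1)}{\log n}\qquad(1\le H\le n).\tag{3}$$

> **Algorithm 2: Directed-APSP**
>
> 1. Build a BFS tree of $U_G$ from vertex 1. Use it to announce $n$, the depth $\rho$ of the tree, and a common starting round. Set $\lambda\leftarrow\lambda_0=\lceil\rho\log n/n\rceil$.
> 2. Run Algorithm 1 with $k=\lceil(\log n)/\lambda\rceil$ and $H=\min\{2^\lambda,n\}$.
> 3. Use the tree to tell all vertices whether there was an alarm. If there was, double $\lambda$ and return to Step 2.
> 4. Use the tree to compute and announce $\Delta$.

*Proof of Theorem 1(I).* Correctness follows from Lemma 4. Each tree operation is a standard flood or convergecast, and takes $O(\rho)=O(D_u)$ rounds in the broadcast model.

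The value $\lambda$ is doubled only when $2^\lambda<\Delta$. So its final value is at most $\max\{\lambda_0,2\log\Delta\}=O(\log n)$. In every iteration,
$$k\log(H+1)\le\left(\frac{\log n}{\lambda}+1\right)(\lambda+1)=O(\log n),$$
and the messages fit by Lemma 1.

By (3), Step 2 takes $O(n\lambda/\log n)$ rounds. So does Step 3, because $\rho\le n\lambda_0/\log n$. These bounds grow geometrically, and their sum is
$$O\!\left(\frac{n(\lambda_0+\log\Delta)}{\log n}\right)=O\!\left(\frac{n\log(\Delta+1)}{\log n}+D_u\right).\qquad∎$$

### 4.3 Accumulation and BC Computation

Let
$$\beta=1+\frac{\varepsilon}{2\Delta},\qquad \omega=\log(\varepsilon^{-1}\Delta\log n),$$
and note that $\omega\ge\log(\Delta+1)$. For $x>0$, let $\mathrm{up}(x)$ be the least integer power of $\beta$ that is at least $x$. Such a number is transmitted as its exponent. Step 3 below is the timestamp reversal of [16], applied to blocks.

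> **Algorithm 3: BC$(\varepsilon)$**
>
> 1. Run Algorithm 2, so that all vertices know $n$ and $\Delta$.
> 2. Run Algorithm 1 with $H=\Delta$ and $k=\lceil(\log n)/\omega\rceil$. When $v$ sends source $s$, it attaches $\hat\sigma_{sv}$. Here $\hat\sigma_{ss}=1$, and $\hat\sigma_{sv}=\mathrm{up}\bigl(\sum_{u\in P_s(v)}\hat\sigma_{su}\bigr)$ for $v\neq s$.
> 3. Run $R$ further rounds. In round $R+1-r$, vertex $v$ repeats its message from round $r$ of Step 2, with each $\hat\sigma_{sv}$ replaced by $\hat\varphi_{sv}=\mathrm{up}\bigl(1/\hat\sigma_{sv}+\sum_{w:\,v\in P_s(w)}\hat\varphi_{sw}\bigr)$.
> 4. Vertex $v$ outputs $\sum_{s\ne v}\hat\sigma_{sv}\sum_{w:\,v\in P_s(w)}\hat\varphi_{sw}$, where $s$ ranges over the sources that reach $v$.

**Lemma 5.** *Every value in Algorithm 3 is available when it is needed, and the outputs solve $\varepsilon$-BC. Each transmitted exponent has $O(\omega)$ bits.*

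*Proof.* Availability in Step 2 follows from Lemmas 2 and 4. For Step 3, suppose $v\in P_s(w)$. Lemma 2 gives $R+1-\tau_{sw}<R+1-\tau_{sv}$, so $\hat\varphi_{sw}$ arrives in time. The message also contains $\delta(s,w)$, which lets $v$ test whether $v\in P_s(w)$.

Apply (1), first by induction on increasing $\delta(s,v)$ and then by induction on decreasing $\delta(s,v)$. All terms are positive and $x\le \mathrm{up}(x)\le\beta x$, so
$$\sigma_{sv}\le\hat\sigma_{sv}\le\beta^{\delta(s,v)}\sigma_{sv},\qquad \beta^{-\Delta}\varphi_{sv}\le\hat\varphi_{sv}\le\beta^{\Delta+1-\delta(s,v)}\varphi_{sv}.$$
In each term of (2) we have $\delta(s,w)=\delta(s,v)+1$. The output therefore lies between $\beta^{-\Delta}BC(v)$ and $\beta^{\Delta}BC(v)$. Finally, $\beta^\Delta\le e^{\varepsilon/2}\le1+\varepsilon$ and $\beta^{-\Delta}\ge1-\varepsilon$.

Since $\beta^{\Delta+1}\le e^{\varepsilon}<2$, all transmitted numbers lie in $[n^{-\Delta}/2,\,2n^\Delta]$. Their exponents have absolute value $O(\varepsilon^{-1}\Delta^2\log n)$, and so have $O(\omega)$ bits. ∎

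*Proof of Theorem 1(II) and (III).* By Lemmas 1 and 5, a message in Steps 2 and 3 has $O(\log n+k\omega)=O(\log n+\omega)$ bits.

If $\omega\le\log n$, the message fits in one round, and $R=O(n\omega/\log n)$ by (3). Otherwise $k=1$ and $R=O(n)$, and we simulate each round by $O(\omega/\log n)$ rounds. In both cases Steps 2 and 3 take $O(n\omega/\log n)$ rounds. Adding the cost of Step 1 proves (II).

For (III), inequality (3) gives $D_u\le D\le n\log(D+1)/\log n$. The message bounds hold because each link carries at most two messages per round. ∎

## 5 Lower Bounds

In this section $R$ denotes the number of rounds of a given algorithm, and $n$ is sufficiently large. Within each family of graphs, the identifiers are fixed.

### 5.1 Directed APSP

*Proof of Theorem 2(I).* Let $h=\min\{\lfloor D/2\rfloor-1,\lfloor\sqrt n\rfloor\}\ge2$ and $q=\lceil2\log n\rceil$. Take $q$ paths $u_{i,h}\to\cdots\to u_{i,0}$ and one more path $z_0\to\cdots\to z_h$. Call the remaining $p\ge n/2$ vertices $y_1,\dots,y_p$.

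Add an edge to $z_0$ from every other vertex, and an edge from $z_h$ to every $y_j$ and every $u_{i,h}$. Given a matrix $a\in\{1,\dots,h\}^{p\times q}$, also add the edges $y_j\to u_{i,a_{ji}}$.

This graph has diameter at most $2h+2\le D$, and $D_u\le2$. A path from $y_j$ to $u_{i,0}$ through $z_0$ has more than $h+1$ edges. Hence $\delta(y_j,u_{i,0})=a_{ji}+1$.

Fix the random bits so that the algorithm is correct for at least two thirds of the matrices. Each $u_{i,0}$ has only two links, and its initial knowledge does not depend on $a$. On a correct run, $a$ is thus determined by the messages on these $2q$ links together with the new identifiers of $y_1,\dots,y_p$. It follows that
$$\tfrac23h^{pq}\le n^p\,2^{O(qR\log n)}.$$
Since $n^p\le h^{pq/2}$, we get $R=\Omega(p\log h/\log n)=\Omega(n\log D/\log n)$. ∎

### 5.2 Deterministic BC in Undirected Graphs

We first need a small graph that realizes prescribed path counts.

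**Lemma 6.** *Let $b\ge2$, $h\ge1$ and $1\le N_1,\dots,N_Q<b^h$ be integers. There is a graph on at most $1+h(b+Q)$ vertices, arranged in layers $0,\dots,h+1$ with edges only between consecutive layers, such that:*

- *layer $0$ is a single vertex, the root, and every vertex of layer $t$ is at distance $t$ from it;*
- *layer $h+1$ consists of $Q$ vertices, the ports, and port $l$ has exactly $N_l$ shortest paths to the root.*

*Proof.* Place $b$ *ladder* vertices in each of the layers $1,\dots,h$. Join the root to those in layer 1, and join the ladder vertices of consecutive layers completely. A ladder vertex in layer $t$ then has $b^{t-1}$ shortest paths to the root.

For each $l$, write $N_l=\sum_{t=1}^h n_tb^{t-1}$ in base $b$, and let $t_0$ be the least index with $n_{t_0}\ne0$. Add a new path $e_{t_0+1},\dots,e_{h+1}$, with $e_t$ in layer $t$. For $t_0\le t\le h$, join $e_{t+1}$ to $n_t$ ladder vertices of layer $t$. The vertex $e_{h+1}$ is port $l$, and its path count is $\sum_t n_tb^{t-1}$. ∎

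**Parameters.** Set
$$b=\lfloor n^{1/12}\rfloor,\qquad h=\min\{b,\lfloor D/4\rfloor-2\},\qquad \eta=\max\{\varepsilon,1/b\},$$
$$\theta=1+40\sqrt\eta,\qquad Q=\left\lfloor\frac{h\ln b}{100\sqrt\eta}\right\rfloor.$$
Then $h\geq1$, $\eta\le1/2$, and $Q\le h\sqrt b\,(\ln b)/100\le b^2$. Because $D\le n$ and $\varepsilon\ge n^{-c}$,
$$\log Q=\Omega\bigl(\log(\varepsilon^{-1}D\log n)\bigr).\tag{4}$$

Define $a_1=1$ and $a_{l+1}=\lceil\theta a_l\rceil$. By induction, $a_l\le l\theta^{l-1}$. For large $b$ this gives
$$99a_Q\le 99Qe^{40\sqrt\eta Q}<h\sqrt b\,(\ln b)\,b^{0.4h}\le b^h.$$
So Lemma 6 provides a graph $X$ with counts $a_1,\dots,a_Q$ and a graph $Y$ with counts $99a_1,\dots,99a_Q$. Each has $O(b^3)$ vertices.

Let $k=b^8$ and $L=h+5$. Let $K=2^r$ be the power of two with $n/(8k)<K\le n/(4k)$, so that $K=\Theta(b^4)$. Below, $g$ ranges over $\{0,1\}^r$, and $i,j$ range over $\{1,\dots,k\}$. An *input* assigns a value in $\{1,\dots,Q\}$ to each of the $N=Kk^2$ triples $(g,i,j)$.

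**The Graph.** For inputs $A$ and $B$, build the undirected graph $G(A,B)$ as follows. The vertices in items 1–3 are given levels.

1. Level $0$ is the set $S$, consisting of all vertices $s_{g,j}$ and one more vertex $s^*$. Level $L$ is the set $T$ of all vertices $t_{g,i}$.
2. For each $i$, take a copy $X_i$ of $X$, with its ports at level $1$ and its root at level $L-3$. Join the root to a vertex $x_i$ at level $L-2$. For each $g$, add a vertex $v_{g,i}$ at level $L-1$, adjacent to $x_i$ and $t_{g,i}$. Join each $s_{g,j}$ to port $A(g,i,j)$ of $X_i$.
3. For each $j$, add a vertex $y_j$ at level $1$, adjacent to $s_{g,j}$ for all $g$. Take a copy $Y_j$ of $Y$, with its root at level $3$ and its ports at level $L-1$. Join $y_j$ to this root through a new vertex $y'_j$ at level $2$. Join each $t_{g,i}$ to port $B(g,i,j)$ of $Y_j$.
4. For each $q\in\{1,\dots,r\}$ and $\alpha\in\{0,1\}$, add a *bit path* with $L-3$ edges and endpoints $c_{q,\alpha}$ and $c'_{q,\alpha}$. For every $q$, join $s_{g,j}$ to $c_{q,g_q}$, and join $t_{g,i}$ to $c'_{q,1-g_q}$.
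5. Join $s^*$ to all ports of all $X_i$, to all $y_j$, and to all $c_{q,\alpha}$.
6. Add a vertex $z$ adjacent to all $x_i$, to all ports of all $Y_j$, and to all $c'_{q,\alpha}$.

This uses $3Kk+O(b^{11})\le n$ vertices. Attach leaves to $z$ to make the number exactly $n$. Every vertex is within distance $2h+4$ of $z$, so the diameter is at most $4h+8\le D$.

Call $s_{g,j}$ and $t_{g',i}$ *matched* if $g=g'$. The vertex $s^*$ is matched to nothing. Every unmatched pair in $S\times T$ is joined by a path of length $L-1$ that uses a bit path.

**Lemma 7.** *A matched pair $s_{g,j},t_{g,i}$ is at distance $L$. Exactly $a_{A(g,i,j)}$ of its shortest paths contain $v_{g,i}$, and exactly $99a_{B(g,i,j)}$ do not.*

*Proof.* First consider a path from $S$ to $T$ with no interior vertex in $S\cup T$. There are three cases.

- It begins along a bit path. Then it either ends after $L-1$ edges, joining an unmatched pair, or it continues through $z$ and has at least $L+1$ edges.
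- It does not begin along a bit path, but it visits $z$. It must reach level at least $L-2$ before $z$, and $z$ has no neighbor in $T$. So it has at least $L+1$ edges.
- Otherwise all its edges join consecutive levels. It has at least $L$ edges, with equality exactly when the level rises at every step.

Any other path from $S$ to $T$ properly contains a path of this kind. As $S$ and $T$ are independent sets, it has at least $(L-1)+2$ edges.

Thus the shortest paths of a matched pair are exactly its rising paths. These run either through $X_i$ and $v_{g,i}$, or through $Y_j$. Lemma 6 gives their numbers. ∎

**Lemma 8.** *For all $g$ and $i$,*
$$\frac12BC(v_{g,i})=\sum_{j=1}^k\frac{a_{A(g,i,j)}}{a_{A(g,i,j)}+99a_{B(g,i,j)}}+E_{g,i},\qquad\text{where } 0\le E_{g,i}=O(b^4).$$

*Proof.* Let $P$ be a shortest path with $v_{g,i}$ in its interior. It contains the consecutive vertices $x_i,v_{g,i},t_{g,i}$. Every other neighbor of $t_{g,i}$ is adjacent to $z$, and so is within distance 2 of $x_i$. Hence $t_{g,i}$ is an endpoint of $P$.

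Follow $P$ from $t_{g,i}$ to $x_i$. It may end there. It cannot continue to $z$, since $\delta(t_{g,i},z)=2$. If it continues to some $v_{g',i}$, then by the preceding paragraph it ends at $v_{g',i}$ or at $t_{g',i}$. Otherwise it enters $X_i$, and either ends inside $X_i$ or leaves it for a vertex $s\in S$.

In the last case, $P$ reaches $s$ after at least $L$ edges, so $s$ is matched to $t_{g,i}$. Every neighbor of $s$ is adjacent to $s^*$, and is therefore within distance $L$ of $t_{g,i}$. So $P$ ends at $s$.

By Lemma 7, the matched endpoints contribute the displayed sum. There are at most $1+2K+|X_i|=O(b^4)$ other possible endpoints, and each contributes at most 1. The factor $\frac12$ accounts for ordered pairs. ∎

Let $Z(A,B)=\frac12\sum_{g,i}BC(v_{g,i})$ in the graph $G(A,B)$. The error terms of Lemma 8 sum to $O(Kkb^4)=O(N/b^4)$. Since $\eta\ge1/b$, for large $n$ we have
$$Z(A,A)\le(1+\eta)\frac N{100}.\tag{5}$$

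**Lemma 9.** *If $A$ and $B$ differ on at least $N/2$ triples, then $Z(A,B)+Z(B,A)\ge(1+8\eta)N/50$.*

*Proof.* Fix a triple. Let $x=a_{A(g,i,j)}/a_{B(g,i,j)}$ and $w=x+1/x-2\ge0$. By Lemma 8, the triple contributes
$$\frac{x}{x+99}+\frac1{1+99x}=\frac{99w+200}{99w+10000}=\frac1{50}\left(1+\frac{4851w}{99w+10000}\right)$$
to $Z(A,B)+Z(B,A)$. This quantity is at least $1/50$, and it increases with $w$.

If $A$ and $B$ differ on the triple, then $\max\{x,1/x\}\ge\theta$. Using $\eta\le1/2$, we get
$$w\ge\frac{(\theta-1)^2}{\theta}=\frac{1600\eta}{1+40\sqrt\eta}\ge48\eta.$$
Also, $4851\cdot48\eta/(99\cdot24+10000)\ge16\eta$. So the triple contributes at least $(1+16\eta)/50$. Summing over all triples proves the lemma. ∎

*Proof of Theorem 2(II).* At most $2^NQ^{N/2}$ inputs differ from a given input on fewer than $N/2$ triples. A greedy choice therefore gives a family $\mathcal F$ of at least $(\sqrt Q/2)^N$ inputs, any two of which differ on at least $N/2$ triples.

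Give Alice the set $S$, all $X_i$, all $y_j$ and all $c_{q,\alpha}$. Give Bob the remaining vertices, which include all $v_{g,i}$. The input $A$ affects only edges inside Alice's part, and $B$ only edges inside Bob's part. The cut has $2k+2r\le3k$ edges. So there are $2^{O(kR\log n)}$ possible *transcripts*, meaning records of all messages that cross the cut.

Suppose distinct $A,B\in\mathcal F$ give the same transcript on $G(A,A)$ and $G(B,B)$. By induction on the rounds, $G(A,B)$ and $G(B,A)$ have this transcript as well. Bob's vertices then give the same outputs on $G(A,B)$ as on $G(B,B)$. By correctness and (5),
$$Z(A,B)\le\frac{1+\varepsilon}{1-\varepsilon}Z(B,B)\le(1+4\eta)(1+\eta)\frac N{100}\le(1+7\eta)\frac N{100}.$$
The same bound holds for $Z(B,A)$, which contradicts Lemma 9.

There are thus at least $|\mathcal F|$ transcripts, so $kR\log n=\Omega(N\log Q)$. Since $N/k=Kk>n/8$, the claim follows from (4). ∎

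### 5.3 Randomized BC with Small Error

*Proof of Theorem 2(III).* Let $r=\lfloor\log(n/4)\rfloor$ and $P=\min\{\sqrt n,\ \varepsilon^{-1/12}/2\}$. Choose a prime $p\in[P/2,P]$, so that $\log p=\Omega(\log(1/\varepsilon))$. Let $j$ range over $\{0,1\}^r$, $i$ over $\{1,\dots,r\}$, and $\alpha$ over $\{0,1\}$. Alice and Bob hold inputs $A(j,i),B(j,i)\in\{0,\dots,p-1\}$, viewed as vectors of length $N=r2^r$.

**The Graph.** Take vertices $s_j$ and $t_j$, joined by three kinds of routes.

- For each $i$, take sets $M_i$ and $M'_i$ of $p$ vertices each, with all edges $M_i\to x_i\to x'_i\to M'_i$. Add edges from $s_j$ to the first $A(j,i)$ vertices of $M_i$, and from the first $B(j,i)$ vertices of $M'_i$ to $t_j$.
- For each $j$, add the path $s_j\to w_1\to w_2\to w_3\to v_j\to t_j$. The vertices $w_1,w_2,w_3$ are shared by all $j$.
- Add all edges $s_j\to c_{i,j_i}$, $\ c_{i,\alpha}\to c'_{i,\alpha}$, and $c'_{i,1-j_i}\to t_j$.

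Alice holds all $s_j$, $M_i$, $x_i$ and $c_{i,\alpha}$, together with $w_1$ and a new vertex $z'$. Bob holds the rest and a new vertex $z$. Pad Alice's part with vertices that have an edge to $z'$, until there are $n$ vertices in total. Add an edge to $z$ from each of Bob's other vertices, the edge $z\to z'$, and an edge from $z'$ to each of Alice's other vertices.

Every vertex reaches $z'$ within 5 steps, and $z'$ reaches every vertex within 4 steps. So the diameter is at most 9. The cut has $3r+2$ edges.

**The BC Values.** A shortest path with $v_j$ in its interior passes through $w_3$. It must end at $t_j$, since any other continuation visits $z$, and $w_3\to z$ is an edge. We have $\delta(z',t_j)=3$, and $\delta(s_{j'},t_j)=3$ for $j'\ne j$. So the path starts at $w_1$, $w_2$, $w_3$ or $s_j$.

From these four vertices, every route to $t_j$ through $z$ is longer than the route through $v_j$. Each of $w_1,w_2,w_3$ thus has a unique shortest path to $t_j$. The vertex $s_j$ has $1+I_j$ shortest paths to $t_j$, where $I_j=\sum_iA(j,i)B(j,i)$, and exactly one of them uses $v_j$. Hence
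$$BC(v_j)=3+\frac1{1+I_j}.$$

Since $r\le\varepsilon^{-1/3}$, we have $I_j\le rp^2\le\varepsilon^{-1/2}/4$. Distinct possible values of $BC(v_j)$ therefore differ by more than $8\varepsilon$, while the allowed error is at most $4\varepsilon$. On a correct run Bob recovers every $I_j$, and with them $\langle A,B\rangle\bmod p$.

**The Communication Bound.** Fix the random bits so that Bob's answer is correct for at least two thirds of the pairs $(A,B)$. The transcript and the answer partition the pairs into $W\le p\,2^{O(rR\log n)}$ rectangles $\mathcal A\times\mathcal B$.

Let $\zeta\ne1$ be a $p$-th root of unity. The matrix $(\zeta^{\langle A,B\rangle})_{A,B}$ has orthogonal rows of norm $p^{N/2}$. So its sum over any rectangle has modulus at most $p^{N/2}\sqrt{|\mathcal A||\mathcal B|}\le p^{3N/2}$. By Fourier inversion modulo $p$, any given residue occurs at most $|\mathcal A||\mathcal B|/p+p^{3N/2}$ times in the rectangle. Summing over the rectangles gives
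$$\frac23\le\frac1p+Wp^{-N/2}.$$
Hence $W\ge p^{N/2}/6$, and
$$R=\Omega\!\left(\frac{2^r\log p}{\log n}\right)=\Omega\!\left(\frac{n\log(1/\varepsilon)}{\log n}\right).\qquad∎$$

## 6 Conclusion

In the range of Table 1, we have determined up to constant factors the round complexity of unweighted directed APSP and the deterministic round complexity of $\varepsilon$-BC. By Theorem 2(III), Algorithm 3 is also optimal among randomized algorithms for digraphs in that range whenever $\varepsilon\le\min\{1/\log^{3}n,\ D^{-\gamma}\}$ for a fixed $\gamma>0$.

The randomized complexity of BC for larger $\varepsilon$ remains open. In particular, we do not know whether randomization can remove the $\log\log n$ factor when $D$ and $\varepsilon$ are constant.

## References

1. A. Abboud, K. Censor-Hillel, S. Khoury. Near-linear lower bounds for distributed distance computations, even in sparse networks. DISC 2016.
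2. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.
3. A. Bernstein, D. Nanongkai. Distributed exact weighted all-pairs shortest paths in near-linear time. STOC 2019.
4. U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociol.* 25(2):163–177, 2001.
5. K. Censor-Hillel, S. Khoury, A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. DISC 2017. arXiv:1705.05646.
6. P. Crescenzi, P. Fraigniaud, A. Paz. Simple and fast distributed computation of betweenness centrality. INFOCOM 2020. arXiv:2001.08108.
7. F. Dufoulon, S. Pai, G. Pandurangan, S. Pemmaraju, P. Robinson. Message optimality and message-time trade-offs for APSP and beyond. arXiv:2504.21781, 2025.
8. S. Frischknecht, S. Holzer, R. Wattenhofer. Networks cannot compute their diameter in sublinear time. SODA 2012.
9. L. Hoang, M. Pontecorvi, R. Dathathri, G. Gill, B. You, K. Pingali, V. Ramachandran. A round-efficient distributed betweenness centrality algorithm. PPoPP 2019.
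10. S. Holzer, R. Wattenhofer. Optimal distributed all pairs shortest paths and applications. PODC 2012.
11. Q.-S. Hua, H. Fan, M. Ai, L. Qian, Y. Li, X. Shi, H. Jin. Nearly optimal distributed algorithm for computing betweenness centrality. ICDCS 2016.
12. Q.-S. Hua, H. Fan, L. Qian, M. Ai, Y. Li, X. Shi, H. Jin. Brief announcement: A tight distributed algorithm for all pairs shortest paths and applications. SPAA 2016.
13. C. Lenzen, D. Peleg. Efficient distributed source detection with limited bandwidth. PODC 2013.
14. D. Nanongkai. Distributed approximation algorithms for weighted shortest paths. STOC 2014.
15. D. Peleg, L. Roditty, E. Tal. Distributed algorithms for network diameter and girth. ICALP 2012.
16. M. Pontecorvi, V. Ramachandran. Distributed algorithms for directed betweenness centrality and all pairs shortest paths. arXiv:1805.08124, 2018.
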